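\documentclass[12pt,a4paper]{article}
\usepackage[margin=29mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{\bf The Exact Order of the Expected Maximal Discrepancy of Every
Nondegenerate Random Walk Modulo One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Consider a random walk $S_k=X_1+\dots+X_k$ whose independent real steps have an arbitrary
common distribution, and fix a real number $x$. We measure the empirical process of
$\{S_1x\},\dots,\{S_nx\}$ (the Schatte model) by the discrepancy and the maximal discrepancy,
\[
D_n=\sup_{0\le s<t\le1}\Bigl|\frac1n\sum_{k=1}^n I\{s\le\{S_kx\}<t\}-(t-s)\Bigr|,
\qquad M_N=\max_{n\le N}nD_n .
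\]
Write $e(y)=e^{2\pi iy}$ and $\varphi(h)=\E e(hX_1x)$. For real $T\ge1$ and integers $h\ge1$ set
\[
w_T(h)=\frac1h\Bigl(2\Re\frac1{1+1/T-\varphi(h)}\Bigr)^{1/2},\qquad
\sigma_T^2=\sum_{h=1}^\infty w_T(h)^2,
\]
and for $1\le p\le N$ set
\[
\Delta_N=\sqrt N\,\sum_{j=0}^\infty\ \max_{2^j\le h<2^{j+1}}w_N(h),\qquad
\Lambda_N(p)=\Delta_N+\sqrt{Np}\;\sigma_{N/p}.
\]
Call the walk \emph{nondegenerate} if $X_1x$ is not a.s.\ constant mod $1$, that is, if
$|\varphi(1)|<1$. Call it \emph{sectorial} if for some $R\ge1$
\begin{equation}\label{sector}
|1-\varphi(h)|\le R\,(1-\Re\varphi(h))\qquad\text{for all }h\ge1 .
\end{equation}
All symmetric walks are sectorial, as are all walks with $\sup_{h\ge1}|\varphi(h)|<1$.

\begin{theorem}\label{th1}
There are absolute constants $c,C>0$ such that for every distribution of $X_1$, every $x$ and
every $N\ge1$,
\[
c\,\Delta_N\le\sqrt N+\E M_N\le C\,\Delta_N .
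\]
If the walk is nondegenerate, then $\E M_N\asymp\Delta_N$. If it is nondegenerate and sectorial,
then also $N\,\E D_N\asymp\Delta_N$. In these two relations the lower constants depend on the
distribution of $X_1x$.
\end{theorem}

\begin{theorem}\label{th2}
{\rm(i)} There is an absolute constant $C$ such that for every walk
\[
\PP\bigl(M_N\ge C\Lambda_N(p)\bigr)\le e^{-p},\qquad 1\le p\le N .
\]
{\rm(ii)} If the walk is nondegenerate and sectorial, then there are $c,p_0>0$, depending only on
the distribution of $X_1x$, such that
\[
\PP\bigl(M_N\ge c\Lambda_N(p)\bigr)\ge e^{-p},\qquad p_0\le p\le N .
\]
\end{theorem}

Up to a term of order $\sqrt N$, the $h$-th Weyl sum of the sample reaches the order
$\sqrt N\,hw_N(h)$ by time $N$. The Erd\H os--Tur\'an inequality thus leads to the sum of all
$w_N(h)$ below a cutoff. Theorem~\ref{th1} says that the true order is obtained by keeping a single
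term from each dyadic block. We record three consequences.

\begin{corollary}\label{co1}
For every walk, $\limsup_{N\to\infty} ND_N/\Lambda_N(\log\log N)$ is a.s.\ at most an absolute
constant. If the walk is nondegenerate and sectorial, this limsup is a.s.\ positive.
\end{corollary}

\begin{corollary}\label{co2}
If $\inf_{h\ge1}h^\theta|1-\varphi(h)|>0$, then almost surely
\[
D_N=\begin{cases}
O\bigl((\log\log N/N)^{1/2}\bigr)&\text{if }\theta<2,\\
O\bigl(\log N/\sqrt N\bigr)&\text{if }\theta=2,\\
O\bigl((\log\log N/N)^{1/\theta}\bigr)&\text{if }\theta>2 .
\end{cases}
\]
\end{corollary}

\begin{corollary}\label{co3}
Let $x$ be irrational with convergent denominators $q_k$, and let $\|\cdot\|$ be the distance to
the nearest integer. Suppose that the walk is nondegenerate and that for some $0<\beta\le2$
\begin{equation}\label{lattice}
1-\Re\varphi(h)\asymp|1-\varphi(h)|\asymp\|hx\|^\beta,\qquad h\ge1 .
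\end{equation}
Then $\E D_N\asymp N^{-1/2}\sum_k\min(q_{k+1}^{\beta/2},\sqrt N)/q_k$. If moreover
$q_{k+1}\asymp q_k^\gamma$ with $\gamma\ge1$, then $0<\limsup D_N/b_N<\infty$ a.s., where
\[
b_N=\begin{cases}
(\log\log N/N)^{1/2}&\text{if }\beta\gamma<2,\\
\log N/\sqrt N&\text{if }\beta\gamma=2,\ \gamma=1,\\
\log\log N/\sqrt N&\text{if }\beta\gamma=2,\ \gamma>1,\\
(\log\log\log N/N)^{1/(\beta\gamma)}&\text{if }\beta\gamma>2 .
\end{cases}
\]
\end{corollary}

For integer steps whose support generates $\mathbb Z$, condition \eqref{lattice} holds with
$\beta=2$ if the mean is zero and the variance finite. It also holds if
$\PP(|X_1|>t)\sim ct^{-\beta}$ and $X_1$ is either symmetric with $\beta<2$ or positive with
$\beta<1$.

\medskip
Earlier sharp results for $D_N$ concern walks that mix quickly. Schatte \cite{Sch} proved a law of
the iterated logarithm. Berkes and Raseta \cite{BR} gave a functional version for absolutely
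continuous steps, and Raseta \cite{Ra} a Gaussian approximation for bounded steps with bounded
density. For such steps and $x\ne0$ we simply have $\Lambda_N(p)\asymp\sqrt{Np}$. Berkes and Borda
\cite{BB2} obtained the functional limit theorems whenever the law of $\{S_kx\}$ is within
$O(k^{-1-\varepsilon})$ of the uniform law in the Kolmogorov metric; in the lattice case this covers
$\beta\gamma<1$. For slower walks, Weber \cite{We} and Berkes and Borda \cite{BB1} used the
Erd\H os--Tur\'an inequality. The paper \cite{BB1}, which is the closest to ours, finds the order of
$D_N$ up to logarithmic factors for several classes of lattice walks and discovers the transition at
$\beta\gamma=2$. Wu and Zhu \cite{WZ} and Borda \cite{Bo} have sharp results on the $L^p$
discrepancy of lattice walks for finite $p$. We know of no earlier matching bounds for the
discrepancy of a general walk.

The corollaries answer two questions in \cite{BB1}. Section~2.1 there asks whether
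$D_N=O((\log\log N/N)^{1/2})$ for steps of tail index $\beta<2$ when $\|hx\|\gg h^{-\gamma}$ and
$\beta\gamma\le2$. This is true for $\beta\gamma<2$ by Corollary~\ref{co2}, and can fail for
$\beta\gamma=2$ by Corollary~\ref{co3}. Section~2.3 asks for the exponent of $N$ for general
nondegenerate integer steps with finite variance and nonzero mean, when
$0<\liminf h^\gamma\|hx\|<\infty$. By \cite[Lemma~1]{BB3}, Corollary~\ref{co2} applies with
$\theta=\gamma$. This gives the exponent $\min(1/2,1/\gamma)$, matching the lower bound of
\cite{BB1}.

\bigskip
For the proofs we absorb $x$ into the steps, so that $x=1$. Rotating a sample does not change its
discrepancy. We may therefore compute $D_n$ from $S_0=0,S_1,\dots,S_{n-1}$, which leaves the law of
the sequence $(D_n)$ unchanged. Implied constants are absolute unless we say otherwise, and
$\|\cdot\|_p$ is the $L^p$ norm on the probability space or on $[0,1]$.

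The first three lemmas are deterministic. They take the place of the continued fraction expansion,
which a general step distribution does not have. Fix $T\ge1$ and write $w=w_T$, $\sigma=\sigma_T$.
Let $\nu$ be the law of $\{X_1\}$ plus $1/T$ times Lebesgue measure on $[0,1)$. For
$h\in\mathbb Z$ put
\[
z(h)=\int(1-e(hy))\,d\nu(y),\quad\rho(h)=|z(h)|,\quad
\kappa(h)=\|1-e(h\,\cdot)\|_{L^2(\nu)}=\sqrt{2\Re z(h)} .
\]
Thus $\rho$ and $\kappa$ are even, $z(0)=0$, and $z(h)=1+1/T-\varphi(h)$ for $h\ne0$. The function
$\kappa$ is subadditive. The identity
$1-\zeta\zeta'=(1-\zeta)+(1-\zeta')-(1-\zeta)(1-\zeta')$, the Cauchy--Schwarz inequality and
induction give
\begin{equation}\label{add}
\Bigl|z\Bigl(\sum_ih_i\Bigr)-\sum_iz(h_i)\Bigr|\le\sum_{i<k}\kappa(h_i)\kappa(h_k)
\le\frac12\Bigl(\sum_i\kappa(h_i)\Bigr)^2 .
\end{equation}
As $\kappa^2\le2\rho$, the first inequality shows that $\sqrt\rho$ is subadditive as well. For
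$h\ge1$ let $a(h)=1/(h\rho(h))$. Since $\kappa(h)^2\ge2/T$ and $\rho(h)\ge1/T$,
\begin{equation}\label{aw}
w(h)=\kappa(h)a(h),\qquad a(h)\le\sqrt T\,w(h),\qquad w(h)^2\le\frac{2a(h)}h\le\frac{2T}{h^2}.
\end{equation}
Also
\begin{equation}\label{size}
hw(h)\asymp\frac{(1-\Re\varphi(h)+1/T)^{1/2}}{|1-\varphi(h)|+1/T}\gg1 .
\end{equation}
In particular $\Delta_N\gg\sqrt N$, and $\Lambda_N(p)$ changes by a bounded factor when $N$ and $p$
do.

Let $I_j=[2^j,2^{j+1})\cap\mathbb Z$. For a positive function $g$ on $\mathbb N$ define
\[
m_j(g)=\max_{h\in I_j}g(h),\qquad \tilde g(t)=\max_{1\le h\le t}(h/t)^{1/8}g(h).
\]
Then $t^{1/8}\tilde g(t)$ is nondecreasing, and summing geometric series gives
\begin{equation}\label{env}
\sum_{j<J}\tilde g(2^{j+1})^s\ll\sum_{j\le J}m_j(g)^s,\qquad s=1,2 .
\end{equation}
Finally, for integers $1\le u\le v$ put
\[
Q(u,v)=v\rho(u)+u\rho(v),\qquad\eta(u,v)=u\,\tilde w(u)^2\,Q(u,v).
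\]

\begin{lemma}\label{euclid}
There is an absolute constant $c_0>0$ such that $\eta(u,v)\le c_0$ implies
\[
\rho(v)\ge\frac v{2u}\,\rho(u),\qquad a(v)\le2\Bigl(\frac uv\Bigr)^2a(u),\qquad
w(v)\le\frac{2u}v\,\tilde w(u).
\]
\end{lemma}

\begin{proof}
Consider first one step of the Euclidean algorithm, $v=bu+r$ with $0\le r<u$. Write $Q=Q(u,v)$,
$\eta=\eta(u,v)$, and assume $\eta\le1$. We have
$b\kappa(u)=bu\,w(u)\rho(u)\le\tilde w(u)Q$, so \eqref{add} gives
$\rho(bu)\le b\rho(u)+\eta Q/(2u)$. Hence
\[
\rho(r)\le2\rho(v)+2\rho(bu)\le3Q/u .
\]
If $r>0$, then $rw(r)\le u\tilde w(u)$, so $\kappa(r)=rw(r)\rho(r)\le3\tilde w(u)Q$. This bound on
$\kappa(r)$ is trivial for $r=0$. A second use of \eqref{add} now yields
\begin{equation}\label{step}
u\,|z(v)-bz(u)-z(r)|\le8u\,\tilde w(u)^2Q^2=8\eta Q .
\end{equation}

Run the whole algorithm: $r_0=v$, $r_1=u,\dots,r_m=d=\gcd(u,v)$, $r_{m+1}=0$. For $1\le i\le m$ put
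\[
Q_i=Q(r_i,r_{i-1}),\quad\eta_i=\eta(r_i,r_{i-1}),\quad
\omega_i=|r_{i-1}z(r_i)-r_iz(r_{i-1})|,
\]
and let $Q_{m+1}=\omega_{m+1}=0$. Whenever $\eta_i\le1$, inequality \eqref{step} implies
\begin{equation}\label{rec}
Q_{i+1}\le(1+8\eta_i)Q_i,\qquad\omega_i\le\omega_{i+1}+8\eta_iQ_i .
\end{equation}
Since $r_{k+2}\le r_k/2$, we have
\[
\sum_{k=i}^m r_k\tilde w(r_k)^2\le r_i\tilde w(r_i)^2\sum_{k=i}^m(r_k/r_i)^{3/4}
\le5\,r_i\tilde w(r_i)^2 .
\]
If $Q_1,\dots,Q_k\le2Q_1$, it follows that $\eta_1+\dots+\eta_k\le10c_0$, and then
$Q_{k+1}\le e^{80c_0}Q_1\le2Q_1$ for small $c_0$. By induction $\sum_i\eta_i\le10c_0$. Consequently
$Q_k\le2Q_i$ for all $k\ge i$, and so $\sum_{k\ge i}\eta_k\le10\eta_i$. The second inequality in
\eqref{rec} gives $\omega_i\le160\,\eta_iQ_i$. With $s_i=\rho(r_i)/r_i$, division by $r_{i-1}r_i$
shows that
\[
|s_i-s_{i-1}|\le160\,\eta_i\,(s_i+s_{i-1}).
\]
For small $c_0$, any two of $s_0,\dots,s_m$ therefore have ratio at most $2$. This proves the first
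two assertions. For the third, use $\kappa(v)\le(v/d)\kappa(d)$ and $\rho(v)\ge v\rho(d)/(2d)$ to get
$w(v)\le2dw(d)/v\le2u\tilde w(u)/v$.
\end{proof}

The next lemma cuts each dyadic block into pieces with controlled sumsets. Put
\[
W_j=\tilde w(2^{j+1}),\qquad A_j=2^jW_j^2+\tilde a(2^{j+1}).
\]

\begin{lemma}\label{pieces}
Each $I_j$ can be partitioned into sets $B_{j,l}$, $l\ge0$, some of them empty, such that
\[
|B_{j,l}+B_{j,l}|\le2^{l+1},\qquad\sum_{h\in B_{j,l}}w(h)^2\ll2^{-3l/4}W_j^2,\qquad
\sum_{h\in B_{j,l}}a(h)\ll2^{-3l/4}A_j .
\]
\end{lemma}

\begin{proof}
For $v\in I_j$ let $\mathcal K(v)=\{h\in I_{j+1}:\rho(h)\le4\rho(v)\}$ and
$K=K(v)=|\mathcal K(v)|$. Note that $2v\in\mathcal K(v)$. We claim that
\begin{equation}\label{claim}
w(v)\ll K^{-7/8}W_j,\qquad a(v)\ll K^{-7/4}A_j .
\end{equation}
Granting this, let $B=B_{j,l}$ consist of those $v\in I_j$ with $2^l\le K(v)<2^{l+1}$. If $v$
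maximizes $\rho$ on $B$, then $B+B\subset\mathcal K(v)$ because $\sqrt\rho$ is subadditive. Thus
$|B|\le|B+B|<2^{l+1}$, and the lemma follows.

To prove \eqref{claim}, put $H=2^{j+1}$, $\varepsilon=16\rho(v)$ and
$\mathcal D=\{1\le h\le H:\rho(h)\le\varepsilon\}$. This set contains $v$ and all positive
differences of elements of $\mathcal K(v)$. Let $u=\min\mathcal D$ and $t=H/u$. The points of
$\mathcal K(v)$ are at least $u$ apart, so $K\le2t$. Put $y=W_j^2H^2\varepsilon$. From
$\tilde w(u)\le t^{1/8}W_j$ we get
\begin{equation}\label{etab}
\eta(u,h)\le y\,t^{-3/4}\Bigl(\frac{h\rho(u)}{H\varepsilon}+\frac1t\Bigr),\qquad h\in\mathcal D .
\end{equation}
We show that
\begin{equation}\label{alt}
K^{7/4}\ll y\qquad\text{or}\qquad\eta(u,v)\le c_0 .
\end{equation}
If $yt^{-7/4}>c_0/2$, the first alternative holds. Otherwise \eqref{etab} gives $\eta(u,h)\le c_0$
for all $h\in\mathcal D$ with
\[
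h\le\ell:=\frac{c_0H\varepsilon\,t^{3/4}}{2y\rho(u)} .
\]
If $\ell\ge H$, the second alternative holds. Let $\ell<H$. By Lemma~\ref{euclid}, every
$h\in\mathcal D$ with $h\le\ell$ satisfies $h\le2u\varepsilon/\rho(u)$. An interval of length $\ell$
therefore contains at most $1+2\varepsilon/\rho(u)\le3\varepsilon/\rho(u)$ points of
$\mathcal K(v)$. Hence
\[
K\le\frac{2H}\ell\cdot\frac{3\varepsilon}{\rho(u)}\ll y\,t^{-3/4}\ll y\,K^{-3/4},
\]
which completes the proof of \eqref{alt}.

As $y\asymp2^jW_j^2/a(v)$, the first alternative gives $a(v)\ll K^{-7/4}2^jW_j^2$, and then
$w(v)\ll K^{-7/8}W_j$ by \eqref{aw}. Under the second alternative, Lemma~\ref{euclid} and
$u/v\le2/t$ give $w(v)\ll t^{-7/8}W_j$ and $a(v)\ll t^{-15/8}\tilde a(H)$. Since $t\ge K/2$, we
obtain \eqref{claim} in both cases.
\end{proof}

Summing over $l$ and using \eqref{env}, we find
\begin{equation}\label{l2}
\sigma^2\asymp\sum_jW_j^2\asymp\sum_jm_j(w)^2,\qquad\sum_{h\in I_j}a(h)\ll A_j .
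\end{equation}

\begin{lemma}\label{jumps}
For every $J\ge1$,
\[
\sum_{1\le h<2^J}a(h)\ll\sum_{j<J}A_j\ll\Theta:=2^J\sigma^2+\sqrt T\,\sigma .
\]
\end{lemma}

\begin{proof}
We have $\tilde w\le\sigma$, and $a\le\Theta$ by \eqref{aw}. In view of \eqref{env} and \eqref{l2}
it is enough to show $\sum_{j\le J}m_j(a)\ll\Theta$. Fix $0<\lambda\le\Theta$ and consider the
integers $h<2^{J+1}$ with $a(h)\ge\lambda$. Those above $h_0=c_0\lambda/(2\sigma^2)$ lie in
$(h_0,2\Theta/\sigma^2]$. If $u\le v\le h_0$ are two of the others, then
\[
\eta(u,v)\le\sigma^2\Bigl(\frac v{a(u)}+\frac{u^2}{v\,a(v)}\Bigr)\le\frac{2\sigma^2v}\lambda\le c_0,
\]
so $(v/u)^2\le2\Theta/\lambda$ by Lemma~\ref{euclid}. Hence $m_j(a)\ge\lambda$ for only
$O(1+\log(\Theta/\lambda))$ indices $j\le J$. Integration over $0<\lambda\le\Theta$ ends the proof.
\end{proof}

Next we set up the martingales. For a trigonometric polynomial $G$ of degree at most $H$, let
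$PG(y)=\E G(y+X_1)$ and
\[
Y_n(G)=\sum_{k=1}^n\bigl(G(S_k)-PG(S_{k-1})\bigr),\qquad
V(G)=N\sum_h|\widehat G(h)|^2\bigl(1-|\varphi(h)|^2\bigr).
\]
The $k$-th increment of $Y_n(G)$ has conditional variance $\Gamma(S_{k-1})$, where
$\Gamma=P|G|^2-|PG|^2$ is a nonnegative trigonometric polynomial of degree at most $2H$ and mean
$V(G)/N$. Bernstein's inequality in $L^1$ gives $\|\Gamma'\|_1\le4\pi HV(G)/N$. Koksma's inequality
states that $|\sum_{k<N}g(S_k)-N\int_0^1g|\le\|g'\|_1ND_N$ for smooth periodic $g$. Therefore
\begin{equation}\label{var}
\Bigl|\sum_{k<N}\Gamma(S_k)-V(G)\Bigr|\le4\pi V(G)\,\frac{HM_N}N .
\end{equation}
We use the Burkholder--Rosenthal inequality in the form of Pinelis \cite[Theorem~4.1]{Pi}. For
$p\ge2$, a complex martingale starting at $0$, with increments bounded by $b$ and sum of conditional
variances $s^2$, has $L^p$ norm $O(\sqrt p\,\|s\|_p+pb)$. Together with \eqref{var} this gives
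\begin{equation}\label{ros}
\|Y_N(G)\|_p\ll\sqrt{pV(G)}\,\Bigl(1+\frac{H\|M_N\|_p}N\Bigr)^{1/2}+p\|G\|_\infty .
\end{equation}
Let $U_n(h)=\sum_{k<n}e(hS_k)$ and $e_h(y)=e(hy)$. Then
$Y_n(e_h)=(1-\varphi(h))U_n(h)+e(hS_n)-1$, so
\begin{equation}\label{weyl}
|z(h)U_n(h)-Y_n(e_h)|\le2+n/T,\qquad h\ne0 .
\end{equation}

The following inequality is in the spirit of Lata\l a's moment estimates \cite{La}. We give a direct
proof.

\begin{lemma}\label{indep}
Let $p\ge4$, and let $\xi_1,\dots,\xi_m$ be independent, bounded, symmetric complex random variables
with $m\le p$. Then $\sum_i\|\xi_i\|_4\ll\|\sum_i\xi_i\|_p$.
\end{lemma}

\begin{proof}
Taking real and imaginary parts, we may assume that the $\xi_i$ are real and not a.s.\ zero. Put
$g_i=1+(\xi_i^+)^3/\|\xi_i\|_4^3$. Then $1\le\E g_i\le\|g_i\|_{4/3}\le2$ and
$\E\xi_ig_i=\|\xi_i\|_4/2$. Interpolation between $L^1$ and $L^{4/3}$ gives
$\|g_i\|_{p/(p-1)}\le2^{4/p}\,\E g_i$. By independence and H\"older's inequality,
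\[
\frac14\sum_i\|\xi_i\|_4\prod_k\E g_k\le\E\Bigl(\sum_i\xi_i\prod_kg_k\Bigr)
\le16\,\Bigl\|\sum_i\xi_i\Bigr\|_p\prod_k\E g_k .\qedhere
\]
\end{proof}

Our last lemma combines an exponential submartingale with a stopping argument of
Hoffmann-J\o rgensen type.

\begin{lemma}\label{tilt}
Let $G$ be a real trigonometric polynomial of degree at most $H$ with $\|G\|_\infty\le1$ and
$V=V(G)\ge30$. Put $f=G-PG$ and $\lambda=\min(V/\|f'\|_1,\,N/H)$. Then
$\PP(M_N\ge\lambda/80)\ge e^{-V}$.
\end{lemma}

\begin{proof}
The increments of $Y_n(G)$ lie in $[-2,2]$, where $e^y\ge1+y+y^2/4$. Also
$1+\Gamma/4\ge e^{\Gamma/5}$, since $0\le\Gamma\le1$. Thus
$\E\exp(Y_N(G)-\frac15\sum_{k<N}\Gamma(S_k))\ge1$. By Koksma's inequality,
\[
Y_N(G)=G(S_N)-G(0)+\sum_{k<N}f(S_k)\le2+\|f'\|_1M_N .
\]
Using \eqref{var} we conclude that
\begin{equation}\label{expm}
\E\exp(4VM_N/\lambda)\ge e^{V/5-2}.
\end{equation}
Put $t=\lambda/80$. Since $M_N\ge1$, we may assume $t\ge1$. At the first $n$ with $nD_n>2kt$ we have
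$nD_n\le2kt+1$, and the later points form a rotation of an independent copy of the walk. Hence
\[
\PP(M_N>2(k+1)t)\le\PP(M_N>2kt)\,\PP(M_N>t),\qquad k\ge0 .
\]
If $\PP(M_N>t)<e^{-V}$, the left side of \eqref{expm} is therefore at most
$\sum_{k\ge0}e^{(k+1)V/10-kV}\le2e^{V/10}$. This is impossible for $V\ge30$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{th1} and \ref{th2}]
We show that
\begin{equation}\label{mom}
\|M_N\|_p\ll\Lambda:=\Lambda_N(p),\qquad1\le p\le N .
\end{equation}
Markov's inequality then gives Theorem~\ref{th2}(i). The upper bound in Theorem~\ref{th1} follows
too, because $\sqrt N\ll\Delta_N$ and, by \eqref{l2}, $\Lambda_N(1)\ll\Delta_N$.

By the remark after \eqref{size} we may assume $4\le p\le N$. As $M_N\le N$, we may also assume
$\Lambda\le N/2$. Take $T=N/p$ and choose $H=2^J$ with $H\le N/\Lambda<2H$. Since
$\sigma\le\Lambda/\sqrt{Np}$, Lemma~\ref{jumps} gives
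\begin{equation}\label{sumA}
\sum_{1\le h<2H}a(h)\ll\sum_{j\le J}A_j\ll\Lambda/p .
\end{equation}
Lowering the parameter from $N$ to $T$ increases $\rho$, and increases $\kappa$ by at most
$\sqrt{2/T}$. Hence $w\le w_N+\sqrt{2/T}\,a$. From \eqref{env}, \eqref{l2} and \eqref{sumA} we get
\begin{equation}\label{sumW}
\sqrt N\sum_{j<J}W_j\ll\Lambda,\qquad\sqrt{Np}\,\Bigl(\sum_{j<J}W_j^2\Bigr)^{1/2}\ll\Lambda .
\end{equation}

Let $\psi(y)=\{y\}-1/2$, so that $I\{s\le\{y\}<t\}-(t-s)=\psi(y-t)-\psi(y-s)$. By Vaaler
\cite{Va} there are real trigonometric polynomials $\psi^-\le\psi\le\psi^+$ of degree less than $H$
with means $\pm1/(2H)$. Their other coefficients satisfy $|\widehat{\psi^\pm}(h)|\le1/|h|$. It
follows that
\[
M_N\le\frac NH+2\sum_\pm\max_{n\le N}\sup_s
\Bigl|\sum_{1\le h<H}\widehat{\psi^\pm}(h)U_n(h)e(hs)\Bigr| .
\]
By \eqref{weyl} and \eqref{sumA}, replacing $U_n(h)$ by $Y_n(e_h)/z(h)$ costs $O(\Lambda)$. Fix one
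of the two signs and put $c_h=\widehat{\psi^\pm}(h)/z(h)$, so that $|c_h|\le a(h)$. We must estimate
\[
Z=\max_{n\le N}\sup_s\Bigl|\sum_{1\le h<H}c_hY_n(e_h)e(hs)\Bigr| .
\]

If a trigonometric polynomial $g$ has its frequencies in a set $B$, then the Cauchy--Schwarz
inequality for the coefficients of $g^2$ gives $\|g\|_\infty\le|B+B|^{1/4}\|g\|_4$. This is a form
of the squaring device familiar from Wiener's Fourier construction of Brownian motion. For each
nonempty $B=B_{j,l}$ with $j<J$ put
\[
G_{B,s}(y)=2^{l/4}\sum_{h\in B}c_h\,e(h(y+s)),\qquad x_B=2^{-l/8}W_j,\qquad y_B=2^{-l/2}A_j .
\]
Lemma~\ref{pieces} shows that $Z\le2\max_{n\le N}F_n$, where
\[
F_n=\sum_B\Bigl(\int_0^1|Y_n(G_{B,s})|^4\,ds\Bigr)^{1/4}.
\]
This is a nonnegative submartingale, so $\|Z\|_p\ll\|F_N\|_p$ by Doob's inequality. As
$1-|\varphi|^2\le\kappa^2$, the same lemma gives $V(G_{B,s})\ll Nx_B^2$ and
$\|G_{B,s}\|_\infty\ll y_B$.

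List the sets $B$ in decreasing order of $x_B$, and cut the list into groups $\mathcal G$ of
$m=\lfloor p\rfloor$ sets, the last group possibly being shorter. Outside the first group, each $x_B$
is at most the average over the preceding group. Hence, by \eqref{sumW},
\begin{equation}\label{groups}
\sum_{\mathcal G}\Bigl(\sum_{B\in\mathcal G}x_B^2\Bigr)^{1/2}
\le\Bigl(\sum_Bx_B^2\Bigr)^{1/2}+\frac1{\sqrt m}\sum_Bx_B\ll\frac\Lambda{\sqrt{Np}} .
\end{equation}
For a group $\mathcal G$, take random signs $\epsilon_B$ and uniform points $s_B\in[0,1]$,
independent of each other and of the walk. Put $G=\sum_{B\in\mathcal G}\epsilon_BG_{B,s_B}$. Apply
Lemma~\ref{indep} to the variables $\epsilon_BY_N(G_{B,s_B})$, conditionally on the walk. It shows
that the part of $F_N$ belonging to $\mathcal G$ has $L^p$ norm $O(\|Y_N(G)\|_p)$. The sets $B$ are
disjoint, so for all values of the signs and points
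\[
V(G)\ll N\sum_{B\in\mathcal G}x_B^2,\qquad\|G\|_\infty\ll\sum_{B\in\mathcal G}y_B .
\]
Now apply \eqref{ros} conditionally on the signs and points, and sum over the groups. Using
\eqref{groups}, \eqref{sumA} and $H/N\le1/\Lambda$, we obtain
$\|F_N\|_p\ll\Lambda(1+\|M_N\|_p/\Lambda)^{1/2}$. Altogether
\[
\|M_N\|_p/\Lambda\ll\bigl(1+\|M_N\|_p/\Lambda\bigr)^{1/2}.
\]
The left side is finite, so \eqref{mom} follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th1}]
Take $T=N$ and $r=N/(N+1)$. Let $\tau$ be independent of the walk, with $\PP(\tau=n)=(1-r)r^n$ for
$n\ge0$, and read $\tau D_\tau$ as $0$ when $\tau=0$. Cutting the sample into blocks of length $N$
gives $\E\,\tau D_\tau\le\E\lceil\tau/N\rceil\,\E M_N\le2\,\E M_N$. Since $\E(\tau-k)^+=Nr^k$ and
$1-r\varphi(h)=rz(h)$, for $h\ge1$ we have
\[
\E|U_\tau(h)|^2=N\Bigl(2\Re\frac1{1-r\varphi(h)}-1\Bigr)\ge N\bigl(h^2w(h)^2-1\bigr).
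\]
The increments of $Y_n(e_h)$ are bounded by $2$ and have conditional variance at most
$\kappa(h)^2$, while $N\kappa(h)^2\ge2$. So \eqref{weyl} and the Burkholder--Rosenthal inequality
give $\|U_n(h)\|_4\ll\sqrt N\,hw(h)$ for $n\le N$. Cutting into blocks again, the same bound holds
for $U_\tau(h)$. We use $\|U\|_1\ge\|U\|_2^3/\|U\|_4^2$ when $h^2w(h)^2\ge2$, and conclude that for
all $h\ge1$
\begin{equation}\label{first}
c_1\sqrt N\Bigl(w(h)-\frac{C_1}h\Bigr)\le\frac{\E|U_\tau(h)|}h\le C_1\sqrt N\,w(h).
\end{equation}

Call $v$ a \emph{record} if $w(v)=\tilde w(v)$. For every $h$ there is a record $v\le h$ with
$w(h)\le(v/h)^{1/8}w(v)$. Choose a record with the largest value of $w$ in each $I_j$ that contains
a record. The sum of $w$ over the chosen records is then $\gg\Delta_N/\sqrt N$.

Let $v$ be a record and $1\le u\le v/4$. Then $\tilde w(u)\le(v/u)^{1/8}w(v)$, so the last conclusion
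of Lemma~\ref{euclid} fails. Therefore, by \eqref{aw},
\[
c_0<\eta(u,v)\le2\Bigl(\frac uv\Bigr)^{3/4}\Bigl(\frac{\rho(u)}{\rho(v)}+\frac uv\Bigr).
\]
Thus $\rho(u)/\rho(v)$ is large whenever $v/u$ is. Given $L\ge9$, restrict $j$ to a suitable residue
class to a modulus depending only on $L$, and keep finitely many terms. We obtain records
$v_1<\dots<v_m$ and a constant $c_L>0$ depending only on $L$ such that
\begin{equation}\label{chain}
v_{i+1}\ge Lv_i,\qquad\rho(v_{i+1})\le\rho(v_i)/L,\qquad
\Omega:=\sqrt N\sum_iw(v_i)\ge c_L\Delta_N .
\end{equation}

We now use a Riesz product, as in Sidon's theorem on lacunary series. The function
$g(s)=\sum_{k<\tau}\psi(S_k-s)$ has mean zero and oscillation at most $\tau D_\tau$, and
$|\widehat g(\pm h)|=|U_\tau(h)|/(2\pi h)$. Choose random phases $\vartheta_i$ with
$\int_0^1g(s)\cos(2\pi v_is+\vartheta_i)\,ds=|\widehat g(v_i)|$. The product
$\Pi(s)=\prod_i(1+\cos(2\pi v_is+\vartheta_i))$ is nonnegative with mean $1$, so
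$\int_0^1g\Pi\le\tau D_\tau$. By \eqref{first}, the terms of $\Pi$ containing one cosine contribute
at least $c_1\Omega/(2\pi)-O(\sqrt N)$ to $\E\int_0^1g\Pi$.

Every other nonconstant term has a frequency
\[
h=\pm v_i+\sum_{i<l<k}\epsilon_lv_l\pm v_k,\qquad i<k,\quad\epsilon_l\in\{0,\pm1\}.
\]
For fixed $i$ and $k$ the moduli of the coefficients sum to $2^{k-i-1}$. By \eqref{chain} and the
subadditivity of $\sqrt\rho$ and $\kappa$, we have $|h|\ge v_k/2$, $\rho(h)\ge\rho(v_i)/4$ and
\[
w(|h|)\le8\sum_{l=i}^k\frac{\kappa(v_l)}{v_k\rho(v_i)}\le8L^{i-k}\sum_{l=i}^kw(v_l).
\]
By \eqref{first}, these terms contribute
$O\bigl(\Omega\sum_{d\ge1}(d+1)(2/L)^d\bigr)=O(\Omega/L)$. Taking for $L$ a large absolute constant,
we get $\sqrt N+\E\,\tau D_\tau\gg\Delta_N$. This proves the first assertion.

For the other two, constants may depend on the distribution. Write $\delta(h)=|1-\varphi(h)|$. When
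$\delta(h)>0$, decomposing $U_N(h)$ into martingale differences gives
\begin{equation}\label{varU}
\E|U_N(h)-\E U_N(h)|^2=\frac{1-|\varphi(h)|^2}{\delta(h)^2}\sum_{k=1}^{N-1}|1-\varphi(h)^k|^2 .
\end{equation}
If $|\varphi(1)|<1$, then $\|U_N(1)\|_2\asymp\|U_N(1)\|_4\asymp\sqrt N$. Hence
$\E M_N\ge N\,\E D_N\gg\E|U_N(1)|\gg\sqrt N$, which proves the second assertion.

Under \eqref{sector}, the identity $1-|\varphi|^2=2(1-\Re\varphi)-\delta^2$ shows that
\begin{equation}\label{stolz}
\delta(h)/R\le1-|\varphi(h)|^2\le2\delta(h)\qquad\text{whenever }\delta(h)\le1/R .
\end{equation}
If $\delta(h)\le1/N$, then $|\E U_N(h)|\ge N/2$. If $1/N<\delta(h)\le1/R$, then \eqref{varU} and
\eqref{stolz} give $\E|U_N(h)|^2\gg N/\delta(h)$. In both cases $\E|U_N(h)|^2\gg Nh^2w(h)^2$. In the
remaining case $h^2w(h)^2\le2R$. Thus \eqref{first} holds with $N$ in place of $\tau$. The same Riesz
product argument yields $\sqrt N+N\,\E D_N\gg\Delta_N$, and the third assertion follows.
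\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}{\rm(ii)}]
Constants may again depend on the distribution. By Theorem~\ref{th1}, \eqref{mom} and the
Paley--Zygmund inequality,
\begin{equation}\label{pz}
\PP(M_N\ge c\Delta_N)\ge c .
\end{equation}
Take $T=N/p$. It suffices to prove, for $p$ larger than a constant, that
\begin{equation}\label{goal}
\PP\bigl(M_N\ge c\sqrt{Np}\,\sigma\bigr)\ge e^{-Cp}.
\end{equation}
Indeed, we may then replace $p$ by $p/C$, which changes $\Lambda_N(p)$ by a bounded factor.

By \eqref{l2} and \eqref{aw}, $\sigma^2\ll\sum_{h<H}w(h)^2+T/H^2$ for every power of two $H$. As
$\sigma\le2\sqrt T$, we can choose such an $H$ with
\[
H\asymp\sqrt T/\sigma,\qquad\sum_{1\le h<H}w(h)^2\gg\sigma^2 .
\]
Note that $N/H\asymp\sqrt{Np}\,\sigma$.

Suppose first that $\delta(q)\le1/(RT)$ for some $1\le q<2H$. If $N\delta(q)\le60R$, then
$\Delta_N\gg N/q$ by \eqref{size}, and \eqref{pz} implies \eqref{goal}. Otherwise take
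$G(y)=\cos2\pi qy$. By \eqref{stolz},
\[
30\le N\delta(q)/(2R)\le V(G)\le N\delta(q)\le p,
\]
and $\|(G-PG)'\|_1=4q\delta(q)$. Lemma~\ref{tilt} applies with $\lambda\gg N/q$ and gives
\eqref{goal}.

Suppose next that $\delta(h)>1/(RT)$ for all $1\le h<2H$. For these $h$ we have
$\rho(h)\asymp\delta(h)\asymp\kappa(h)^2$, and hence
\begin{equation}\label{comp}
\frac{1-|\varphi(h)|^2}{h^2\delta(h)^2}+\frac1{h^2}
=\frac{2(1-\Re\varphi(h))}{h^2\delta(h)^2}\asymp w(h)^2 .
\end{equation}
Put
\[
G(y)=\varepsilon\sum_{0<|h|<2H}\Bigl(1-\frac{|h|}{2H}\Bigr)\frac{e(hy)}{2\pi ih\,(1-\varphi(h))}.
\]
Lemma~\ref{jumps} gives $\|G\|_\infty\ll\varepsilon\sqrt T\sigma$, so we can choose
$\varepsilon\asymp1/(\sqrt T\sigma)$ with $\|G\|_\infty\le1$. The function
$1+(G-PG)'/\varepsilon$ is a Fej\'er kernel, so $\|(G-PG)'\|_1\le2\varepsilon$. By \eqref{comp} and
the choice of $H$ we have $1+V(G)/(N\varepsilon^2)\asymp\sigma^2$. By nondegeneracy, the term $h=1$
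alone gives $V(G)\gg N\varepsilon^2$. Therefore $V(G)\asymp N\varepsilon^2\sigma^2\asymp p$. For
large $p$, Lemma~\ref{tilt} applies with
$\lambda\gg\min(p/\varepsilon,N/H)\asymp\sqrt{Np}\,\sigma$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of the corollaries]
Theorem~\ref{th2} and the Borel--Cantelli lemmas give two rules.

(a) If $1\le p_m\le2^m$ and $\sum e^{-p_m}<\infty$, then a.s.\
$M_{2^m}\le C\Lambda_{2^m}(p_m)$ for all large $m$.

(b) Let the walk be nondegenerate and sectorial. If $N_{k+1}\ge2N_k$, $p_0\le p_k\le N_k$ and
$\sum e^{-p_k}=\infty$, then a.s.\ for infinitely many $k$ there is an $n\in[N_k,2N_k]$ with
$nD_n\ge\frac c2\Lambda_{N_k}(p_k)$. To see this, note that the maximal discrepancies of the blocks
$S_{N_k},\dots,S_{2N_k-1}$ are independent and distributed as $M_{N_k}$. The $k$-th of them is at most
$2\max_{N_k\le n\le2N_k}nD_n$.

Corollary~\ref{co1} follows from (a) with $p_m=2\log m$ and from (b) with $N_k=2^k$, $p_k=\log k$,
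finitely many indices being discarded.

From here on constants may depend on the walk. In Corollary~\ref{co2}, \eqref{aw} gives
$m_j(w_T)\ll2^{-j}\min(2^{j\theta/2},\sqrt T)$. By \eqref{l2}, for $N\ge2$ and in the three cases
respectively,
\begin{equation}\label{three}
\Lambda_N(p)\ll\sqrt{Np},\qquad\sqrt N\log N+\sqrt{Np\log N},\qquad N^{1-1/\theta}p^{1/\theta}.
\end{equation}
It remains to apply Corollary~\ref{co1}.

In Corollary~\ref{co3} the walk is sectorial, and
$hw_T(h)\asymp\min(\|hx\|^{-\beta/2},\sqrt T)$ by \eqref{size}. Recall that $q_{k+2}\ge2q_k$,
$\|q_kx\|\asymp1/q_{k+1}$, and $\|hx\|\ge\|q_kx\|$ for $q_k\le h<q_{k+1}$. For such $h$ we get
$w_T(h)\ll w_T(q_k)q_k/h$, so
\[
\sum_jm_j(w_T)^s\asymp\sum_k\Bigl(\frac{\min(q_{k+1}^{\beta/2},\sqrt T)}{q_k}\Bigr)^s,\qquad s=1,2 .
\]
Theorem~\ref{th1} now gives the order of $\E D_N$.

Let $q_{k+1}\asymp q_k^\gamma$ and $\theta=\beta\gamma$. If $\theta<2$, the last sum is of order $1$.
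If $\theta=2$, it has the order of the number of $q_k\le\sqrt T$, which for large $T$ is $\log T$ when
$\gamma=1$ and $\log\log T$ when $\gamma>1$. In these cases \eqref{l2} and Corollary~\ref{co1} give
the stated $b_N$.

Finally let $\theta>2$, so that $\gamma>1$. Put $T_k=q_k^\theta$; then $\log\log T_k\asymp k$ for
large $k$. With $p_k=\log k$ and $N_k=\lfloor p_kT_k\rfloor$ we have
\[
\Lambda_{N_k}(p_k)\ge\sqrt{N_kp_k}\;w_{N_k/p_k}(q_k)\gg N_k/q_k\asymp N_kb_{N_k},
\]
and (b) shows that the limsup is positive. For the upper bound take $N=2^m$ large, and put
\[
d_m=\min_k|\log(N/T_k)|,\qquad p_m=2\log\log\log N+d_m .
\]
Grouping the indices $m$ by the minimizing $k$, we find $\sum_me^{-p_m}\ll\sum_{k\ge1}k^{-2}<\infty$.
Moreover
\[
\Delta_N\asymp N^{1-1/\theta}\sum_k\min\bigl((N/T_k)^{1/\theta-1/2},(N/T_k)^{1/\theta}\bigr)
\ll N^{1-1/\theta}e^{-cd_m}.
\]
Since $w_{N/p}\ll w_N$ here, \eqref{l2} gives $\Lambda_N(p)\ll\sqrt p\,\Delta_N$. Together with
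\eqref{three} this yields
\[
\Lambda_N(p_m)\ll N^{1-1/\theta}\min\bigl(p_m^{1/\theta},\sqrt{p_m}\,e^{-cd_m}\bigr)\ll Nb_N,
\]
where we use the first entry of the minimum if $d_m\le\log\log\log N$ and the second otherwise. By
(a), the limsup is finite.
\end{proof}

\end{document}
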